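\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diam}{diam}

\title{The Generic Iteration-Complexity of Cubic Regularization\\
in Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiobjective cubic regularization method of Gon\c{c}alves, Gon\c{c}alves and Melo finds an $\eps$-approximate Pareto critical point in $\mathcal O(\eps^{-3/2})$ iterations, and its exact version converges quadratically under local strong convexity. This work determines how the method behaves on a typical nonconvex problem. The answer is governed by $k=\min\{m,n\}$, where $m$ is the number of objectives and $n$ is the number of variables. For an open and dense set of smooth objectives, every bounded run has finite length. Moreover, it needs $\mathcal O(\log\eps^{-1})$ iterations if $k=2$ and $\mathcal O(\eps^{-(1/2-1/k)})$ iterations if $k\ge3$. These bounds are uniform over all runs in a compact set, and they allow inexact derivatives, inexact subproblem solutions and the nonmonotone line search. We also obtain local rates without convexity. Finally, we show that both bounds are attained by the exact method on an open set of problems. Thus superlinear convergence of all bounded runs, which is generic for one objective, fails robustly when $k\ge2$, and linear convergence fails robustly when $k\ge3$.
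\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}F(x),
\end{equation}
for a map $F\colon\R^n\to\R^m$ of class $C^\infty$. Throughout, $\J:=\{1,\dots,m\}$ and
\[
k:=\min\{m,n\}.
\]
As in \cite{GGM}, we refer to the following conditions:
\begin{itemize}
\item[\textbf{(A1)}] each Hessian $\nabla^2F_j$ is $L$-Lipschitz continuous;
\item[\textbf{(A2)}] each $F_j$ is bounded from below.
\end{itemize}
Inequalities between vectors are componentwise, $\one$ is the vector of ones, and $\Lambda$ is the unit simplex of $\R^m$. A point $x^*$ is locally Pareto optimal if no nearby $x$ has $F(x)\le F(x^*)$ and $F(x)\neq F(x^*)$. Such a point is a zero of the continuous function
\[
\omega(x):=\min_{\lambda\in\Lambda}\Big\|\sum_{j\in\J}\lambda_j\nabla F_j(x)\Big\|.
\]
We call $x$ Pareto critical if $\omega(x)=0$, and $\eps$-approximate Pareto critical if $\omega(x)\le\eps$.

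The multiobjective cubic regularization method (M-CRM) of Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM} moves from $x$ to an approximate stationary point of $M_{x,\sigma}:=\max_jM^j_{x,\sigma}$, where
\begin{equation}\label{model}
M^j_{x,\sigma}(x+s):=\inner{\nabla\bar F_j(x)}{s}+\tfrac12\inner{\nabla^2\bar F_j(x)s}{s}+\tfrac\sigma6\|s\|^3
\end{equation}
and the bars denote approximate derivatives. Two kinds of guarantees are proved in \cite{GGM}. Under (A1) and (A2), the method needs $\mathcal O(\eps^{-3/2})$ iterations. If all objectives are strongly convex on a level set and the gradients are exact, it converges superlinearly. When $m=1$, fast convergence is the typical behavior even without convexity, because a generic function has only nondegenerate critical points. We ask what replaces this fact for several objectives: \emph{how fast is the M-CRM on a generic nonconvex problem, from an arbitrary starting point?}

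We answer this question for all $m$ and $n$. For an open and dense set of maps $F$ satisfying (A1), every bounded run $\{x_t\}$ converges to a Pareto critical point $x^*$, and the following bounds hold.
\begin{center}
\begin{tabular}{ccc}
\hline
 & iterations to reach $\omega\le\eps$ & $\|x_t-x^*\|$\\ \hline
$k=2$ & $\mathcal O(\log\eps^{-1})$ & R-linear decay\\
$k\ge3$ & $\mathcal O(\eps^{-(1/2-1/k)})$ & $\mathcal O(t^{-2/(k-2)})$\\ \hline
\end{tabular}
\end{center}
For $k=1$ the convergence is R-superlinear. The constant in the iteration bound depends on $F$, on the parameters of the method and on a compact set containing the run, but not on the run itself. Every entry of the table is attained on a nonempty open set of maps, even with exact derivatives and globally solved subproblems. For instance, with three objectives and $n\ge3$, the generic complexity is $\Theta(\eps^{-1/6})$.

Cubic regularization was analyzed in the scalar case by Nesterov and Polyak \cite{NP}. The order $\eps^{-3/2}$ is optimal when the function may depend on $\eps$ \cite{CDHS}, whereas here $F$ is fixed. For nonconvex multiobjective problems, bounds of order $\eps^{-2}$ and $\eps^{-(p+1)/p}$ are known for steepest descent \cite{FVV} and for $p$th-order regularization \cite{CDM}. The faster multiobjective rates that we know of assume convexity \cite{FGS,GGM,WWH} or postulate an inequality of Polyak--\L ojasiewicz or Kurdyka--\L ojasiewicz type \cite{TFY,WWL}. We prove such an inequality for generic maps, with the best exponent. The passage from the inequality to local rates follows the scalar arguments of \cite{AB,ZWL,YZS}.

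The study of generic Pareto sets goes back to Smale \cite{Smale}. The closest earlier result is Wan's theorem \cite{Wan} that, for generic $F$, the Taylor polynomial of degree $k+1$ decides local Pareto optimality; see also \cite{LP}. It rests on Kuo's criterion \cite{Kuo}, a gradient inequality with exponent $k$ that holds near one point, in a thin horn around the fiber through that point. The iterates of a descent method need not lie in such a horn, and they may pass near many critical points. We therefore prove a uniform statement about ordered families of nearly critical values. It is in the spirit of Yomdin's quantitative Sard theorem \cite{Yomdin}, from which we borrow the reduction to semialgebraic sets by Taylor approximation. It also uses a theorem of Allamigeon, Gaubert and Skomra \cite{AGS}. Our examples are built on Morin's normal form \cite{Morin} and on the retraction argument of Wa\.zewski \cite{Waz}.

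Section~\ref{sec:prelim} introduces the genericity condition and states the key inequality. Section~\ref{sec:method} recalls the M-CRM and derives its iteration-complexity and local rates. Section~\ref{sec:sharp} shows that they are sharp, and Section~\ref{sec:concl} concludes. Two longer proofs are placed in the appendices.

\section{Preliminary material}\label{sec:prelim}

This section classifies Pareto critical points by their degeneracy and shows that high degeneracy does not occur generically. We freely use standard facts on semialgebraic sets \cite{BCR} and transversality \cite{GG}. The space $C^\infty(\R^n,\R^m)$ carries the Whitney topology. The letters $c$ and $C$ denote positive constants that may change from line to line, and $x^1$ is the first coordinate of $x$.

For an integer $r\ge1$, let $\Pol_r$ be the space of polynomial maps $P\colon\R^n\to\R^m$ of degree at most $r+1$ with $P(0)=0$. Let $J_rF(x)\in\Pol_r$ be the Taylor polynomial of degree $r+1$ of $F(x+\cdot)-F(x)$ at the origin.

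\begin{definition}\label{def:sigma}
A map $P\in\Pol_r$ belongs to $\Sigma_r$ if there are polynomial curves $\gamma\colon\R\to\R^n$ and $\lambda\colon\R\to\R^m$ with $\gamma(0)=0$, $\gamma'(0)\ne0$ and $\lambda(0)\in\R^m_+\setminus\{0\}$ such that, as $s\to0$,
\begin{equation}\label{flat}
\sum_{j\in\J}\lambda_j(s)\nabla P_j(\gamma(s))=O(s^{r+1}),\qquad
\lambda_j(s)\,(P_j\circ\gamma)'(s)=O(s^{r+1})\quad\forall j\in\J.
\end{equation}
We set $Z_r:=\{x\in\R^n: J_rF(x)\in\overline{\Sigma_r}\}$.
\end{definition}

The sets $Z_1\supset Z_2\supset\cdots$ are closed and consist of Pareto critical points. If $m=1$, then $Z_1$ is the set of degenerate critical points.

We will twice use the following interpolation formula. Let $\gamma$ and $H$ be polynomial curves in $\R^n$, with $\gamma(0)=0$ and $\gamma^1(s)=s$. Direct differentiation shows that
\begin{equation}\label{interp}
Q_H(x):=\int_0^{x^1}\!\inner{H(s)}{\gamma'(s)}\,ds+\inner{H(x^1)}{x-\gamma(x^1)}
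\quad\text{satisfies}\quad \nabla Q_H(\gamma(s))=H(s).
\end{equation}

\begin{lemma}\label{lem:codim}
The set $\overline{\Sigma_r}$ is semialgebraic, and its codimension in $\Pol_r$ is at least $n+r+1-k$.
\end{lemma}

\begin{proof}
Conditions \eqref{flat} are preserved if we reparametrize the curves, divide $\lambda$ by a component that is positive at $0$, and truncate the Taylor series of $\gamma$ at degree $r+1$ and that of $\lambda$ at degree $r$. Up to a permutation of the variables and of the objectives, we may thus take
\[
\gamma^1(s)=s,\qquad \lambda_1=1,\qquad \deg\gamma\le r+1,\qquad \deg\lambda\le r.
\]
The second condition in \eqref{flat} for $j=1$ follows from the remaining conditions. For $j\ge2$ it says that
\begin{equation}\label{ab}
\lambda_j=O(s^{a_j}),\qquad P_j\circ\gamma=O(s^{b_j+1}),\qquad a_j+b_j=r+1,
\end{equation}
for some integers $a_j,b_j\ge0$. Fix these integers, and let $W$ be the algebraic set of normalized triples $(P,\gamma,\lambda)$ that satisfy \eqref{ab} and the first condition in \eqref{flat}. Then $\Sigma_r$ is a finite union of projections of such sets.

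The pair $(\gamma,\lambda)$ has $(n-1)(r+1)+\sum_{j\ge2}b_j$ free coefficients. Once it is fixed, \eqref{ab} imposes $b_j$ linear conditions on $P_j$. They are independent, as one sees from the powers of $x^1$. Given $P_2,\dots,P_m$, the first condition in \eqref{flat} imposes $n(r+1)$ affine conditions on $P_1$. They are independent by \eqref{interp}, because the terms of $Q_H$ of degree above $r+1$ contribute only $O(s^{r+1})$ to $\nabla Q_H(\gamma(s))$. Hence $\dim W=\dim\Pol_r-(r+1)$.

A triple stays in $W$ if we add $s^{r+1}z$ to $\gamma$, where $z$ is orthogonal to $e_1,\nabla P_2(0),\dots,\nabla P_m(0)$. So every nonempty fiber of the projection $W\to\Pol_r$ has dimension at least $\max\{n-m,0\}=n-k$. This proves the bound for $\Sigma_r$, and taking the closure does not change the dimension.
\end{proof}

Our genericity condition is the following.
\begin{itemize}
\item[\textbf{(A3)}] The set $Z_k$ is empty.
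\end{itemize}

\begin{corollary}\label{cor:generic}
Condition {\rm(A3)} holds on an open and dense subset of $C^\infty(\R^n,\R^m)$. On a residual subset, moreover, each $Z_r$ with $r<k$ is a finite union of manifolds of dimension at most $k-1-r$. For every $F$, both properties hold for $F+e^{-\|\cdot\|^2}P$ for Lebesgue almost every polynomial map $P$ of degree at most $k+1$.
\end{corollary}

\begin{proof}
For $r\le k$, partition $\overline{\Sigma_r}$ into finitely many smooth manifolds. If $J_rF$ is transverse to all of them, Lemma~\ref{lem:codim} shows that their preimages have dimension at most $k-1-r$. For $r=k$ they are therefore empty. Transversality is residual by Thom's theorem. It holds for almost every $P$ by the parametric transversality theorem, since $(x,P)\mapsto J_r(F+e^{-\|\cdot\|^2}P)(x)$ is a submersion. Finally, (A3) is an open condition because $\overline{\Sigma_k}$ is closed.
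\end{proof}

The perturbation in Corollary~\ref{cor:generic} preserves (A1) and (A2). We now state the key result, which is proved in Appendix~\ref{app:chain}. It says that only boundedly many nearly critical points can be both ordered by dominance and well separated.

\begin{theorem}\label{thm:chain}
Let $r\ge1$, and let $K\subset\R^n$ be a compact set disjoint from $Z_r$. There is an integer $N$ with the following property. If $(x_i,y_i,\delta_i)\in K\times\R^m\times\R_+$, $i=1,\dots,N$, satisfy
\begin{equation}\label{chain}
y_1\ge y_2\ge\dots\ge y_N,\qquad \omega(x_i)\le\delta_i^r,\qquad\|F(x_i)-y_i\|\le\delta_i^{r+1},
\end{equation}
then both of the following hold:
\begin{itemize}
\item[\rm(a)] $\|x_i-x_l\|\le N\delta_i$ for some $i\ne l$;
\item[\rm(b)] $\min_{j\in\J}|y_{i,j}-y_{l,j}|\le(N\delta_i)^{r+1}$ for some $i\neq l$.
\end{itemize}
\end{theorem}

\section{The M-CRM on generic problems}\label{sec:method}

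We first recall the method of \cite{GGM} and the estimates that we take from that paper. We write $d_t:=\|x_t-x_{t-1}\|$.

\medskip
\noindent\textbf{Algorithm 1.} The M-CRM of \cite{GGM}\\[1mm]
\textbf{Step 0.} The data are $x_0,x_1\in\R^n$, $\sigma_1>0$, $\alpha>1$ and $\theta,\bar\kappa_G,\bar\kappa_H\ge0$. Put $t:=1$.\\
\textbf{Step 1.} Let $i$ be the least nonnegative integer with $\alpha^{i-1}\sigma_t\ge\sigma_1$.\\
\textbf{Step 2.} Form the models \eqref{model} at $x_t$ with $\sigma:=\alpha^i\sigma_t$, using gradients with error at most $\bar\kappa_G\alpha^{1-i}d_t^2$ and Hessians with error at most $\bar\kappa_H\alpha^{1-i}d_t$. Find $(x^+,\lambda^+)\in\R^n\times\Lambda$ with
\[
M_{x_t,\sigma}(x^+)\le0,\qquad\Big\|\sum_{j\in\J}\lambda_j^+\nabla M^j_{x_t,\sigma}(x^+)\Big\|\le\theta\|x^+-x_t\|^2.
\]
\textbf{Step 3.} If
\begin{equation}\label{ls}
F(x_t)-F(x^+)\ge\tfrac1{12}\big(\sigma\|x^+-x_t\|^3-\sigma_td_t^3\big)\one,
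\end{equation}
put $(x_{t+1},\lambda_{t+1},\sigma_{t+1}):=(x^+,\lambda^+,\sigma/\alpha)$, increase $t$ by one and return to Step~1. Otherwise increase $i$ by one and return to Step~2.
\medskip

A \emph{run} is any sequence $\{x_t\}_{t\ge0}$ produced in this way. This includes the runs of the derivative-free Algorithm~2 of \cite{GGM}. Define
\[
g_t:=\sum_{j\in\J}(\lambda_t)_j\nabla F_j(x_t),\qquad D_t:=\max\{d_t,d_{t-1}\},\qquad y_t:=F(x_t)+\frac{\sigma_t}{12}d_t^3\,\one .
\]

\begin{lemma}\label{lem:basic}
Assume {\rm(A1)}. There are $c_0,C_0>0$, depending only on $L$, $m$ and the parameters of Algorithm~1, such that for every run and every $t\ge2$,
\begin{equation}\label{basic}
y_{t-1}-y_t\ge c_0d_t^3\,\one,\qquad\|F(x_t)-y_t\|\le C_0d_t^3,\qquad\omega(x_t)\le\|g_t\|\le C_0D_t^2.
\end{equation}
If the derivatives are exact and $\alpha\sigma_1\ge L$, then also $F(x_t)\le F(x_{t-1})$ and $\omega(x_t)\le C_0d_t^2$.
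\end{lemma}

\begin{proof}
By \cite[Section~3]{GGM}, the method is well defined and
\[
\sigma_1\le\sigma_t\le\sigma_1+2L+6\alpha(2\bar\kappa_G+\bar\kappa_H).
\]
This gives the second estimate. The first is \eqref{ls}, with $c_0=(\alpha-1)\sigma_1/12$. Step~2 and Taylor's formula give, as in \cite[Section~2]{GGM},
\[
\|g_t\|\le\tfrac12(L+\alpha\sigma_t+2\theta)d_t^2+\alpha\bar\kappa_Gd_{t-1}^2+\alpha\bar\kappa_Hd_{t-1}d_t .
\]
This proves the third estimate. With exact derivatives the last two terms are absent, and $F_j(x_t)\le F_j(x_{t-1})+(L-\alpha\sigma_t)d_t^3/6$.
\end{proof}

\subsection{Iteration-complexity}

The next theorem counts all the iterations at which the tolerance is violated. This is stronger than bounding the first iteration at which it is met.

\begin{theorem}\label{thm:complexity}
Assume {\rm(A1)}. Let $r\ge2$, and let $K$ be a compact set disjoint from $Z_r$. There is a constant $C$, depending only on $F$, $K$, $r$ and the parameters of Algorithm~1, such that every run contained in $K$ satisfies $\sum_td_t\le C$ and, for all $\eps\in(0,1/2]$,
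\[
\#\{t\ge2:\|g_t\|>\eps\}\le
\begin{cases}C\log\eps^{-1},& r=2,\\ C\eps^{-(1/2-1/r)},& r\ge3.\end{cases}
\]
In particular, under {\rm(A3)} these bounds hold with $r=\max\{k,2\}$ for every compact set, and every bounded run converges to a Pareto critical point.
\end{theorem}

\begin{proof}
Let $h_0:=1+\diam K$. For $0<h\le h_0$, put $I_h:=\{t\ge2:h/2<D_t\le h\}$. Since $2+2/r\le3$, \eqref{basic} provides a constant $C_1$ such that $\delta:=C_1h^{2/r}$ satisfies
\[
\omega(x_t)\le\delta^r,\qquad\|F(x_t)-y_t\|\le\delta^{r+1}\qquad\forall t\in I_h.
\]
Let $N$ be given by Theorem~\ref{thm:chain}, and suppose that $|I_h|\ge2qN$ for an integer $q\ge1$. Select $N$ elements of $I_h$ that are $2q$ positions apart in $I_h$. If $t<t'$ are selected, then $(t,t']$ contains $q$ disjoint pairs $\{s-1,s\}$ with $s\in I_h$. Hence $y_t-y_{t'}\ge qc_0(h/2)^3\one$. Theorem~\ref{thm:chain}(b) now gives $qc_0(h/2)^3\le(N\delta)^{r+1}$, that is, $q\le Ch^{2/r-1}$. As $h\le h_0$ and $r\ge2$, we conclude that
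\begin{equation}\label{Ih}
|I_h|\le Ch^{2/r-1}.
\end{equation}
Summing $h|I_h|$ over $h=2^{-i}h_0$, $i\ge0$, bounds the length of the run. If $\|g_t\|>\eps$, then $D_t>(\eps/C_0)^{1/2}$. Summing \eqref{Ih} over the values $h=2^{-i}h_0$ above this threshold gives the bound on the number of iterations. A run of finite length converges, and its limit is Pareto critical by \eqref{basic}.
\end{proof}

\begin{remark}
(i) We have $F(x_t)\le y_t\le y_1$. So if one objective is coercive, all runs with $x_0,x_1$ in a given bounded set lie in a single compact set.

(ii) The counting argument applies to other methods. Assume (A3), and let a sequence in $K$ satisfy $F(x_t)-F(x_{t+1})\ge c\,\omega(x_t)^{1+1/p}\one$, or the same inequality with $\omega(x_{t+1})$. Taking $y_t=F(x_t)$ and $\delta=\eta^{1/k}$ shows that $\omega(x_t)\in(\eta/2,\eta]$ for only $\mathcal O(1+\eta^{1/k-1/p})$ indices. The complexity is therefore $\mathcal O(\eps^{-(1/p-1/k)})$ if $p<k$ and $\mathcal O(\log\eps^{-1})$ if $p\ge k$. Steepest descent corresponds to $p=1$.
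\end{remark}

\subsection{Local convergence rates}

The rate of an individual run can be bounded in terms of the degeneracy of its limit. Under (A3), the following theorem always applies with $r=k$. By Corollary~\ref{cor:generic}, it generically applies with a given $r<k$ unless the limit lies in a set of dimension at most $k-1-r$.

\begin{theorem}\label{thm:local}
Assume {\rm(A1)}. Let a run converge to $x^*\notin Z_r$, and put $\rho_t:=\|x_t-x^*\|$.
\begin{itemize}
\item[\rm(a)] If $r\ge3$, then $\rho_t=\mathcal O(t^{-2/(r-2)})$.
\item[\rm(b)] If $r=2$, then $\rho_t\to0$ R-linearly.
\item[\rm(c)] If $r=1$, then $\rho_t\le C\max\{\rho_{t-1},\rho_{t-2}\}^{3/2}$ for large $t$, so the convergence is R-superlinear. If in addition the derivatives are exact and $\alpha\sigma_1\ge L$, then $\rho_t\le C\rho_{t-1}^2$ for large $t$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $N$ from Theorem~\ref{thm:chain} for a closed ball around $x^*$ that is disjoint from $Z_r$. The vectors $y_t$ decrease to $F(x^*)$. Hence $\Phi_t:=\min_j(y_{t,j}-F_j(x^*))$ decreases to zero, and $\Phi_{t-1}-\Phi_t\ge c_0d_t^3$. Put $\delta_t:=C_1D_t^{2/r}$ if $r\ge2$, and $\delta_t:=C_1D_t^{3/2}$ if $r=1$. For large $C_1$, the triples $(x_t,y_t,\delta_t)$ satisfy \eqref{chain}. We claim that, for all large $t$,
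\begin{equation}\label{loj}
\rho_t\le2N\delta_t,\qquad\Phi_t\le2(N\delta_t)^{r+1}.
\end{equation}

Suppose that the first inequality fails infinitely often. Choose failing indices $t_1<\dots<t_N$, with iterates in the ball, such that $\rho_{t_{i+1}}\le\rho_{t_i}/2$. For $i\ne l$ we get $\|x_{t_i}-x_{t_l}\|\ge\rho_{t_i}/2>N\delta_{t_i}$, which contradicts Theorem~\ref{thm:chain}(a). If the second inequality fails infinitely often, choose the indices so that $y_{t_{i+1}}\le F(x^*)+\frac12\Phi_{t_i}\one$. Then $\min_j|y_{t_i,j}-y_{t_l,j}|\ge\Phi_{t_i}/2$ for $i\ne l$, which contradicts Theorem~\ref{thm:chain}(b). This proves \eqref{loj}.

Let $r\ge2$. If some $\Phi_t$ vanishes, the run is eventually constant, so assume that none does. From \eqref{loj} and $c_0D_t^3\le\Phi_{t-2}-\Phi_t$ we obtain
\[
\Phi_{t-2}\ge\Phi_t\big(1+c\,\Phi_t^{\vartheta}\big),\qquad\vartheta:=\frac{r-2}{2r+2}.
\]
For $r=2$, it follows that $\Phi_t$, and hence $d_t$, decays geometrically. This proves (b). For $r\ge3$ and large $t$, the difference
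\[
\Phi_t^{-\vartheta}-\Phi_{t-2}^{-\vartheta}\ge\Phi_t^{-\vartheta}\big(1-(1+c\,\Phi_t^\vartheta)^{-\vartheta}\big)
\]
is bounded away from zero, so $\Phi_t=\mathcal O(t^{-1/\vartheta})$. By H\"older's inequality,
\[
\sum_{s=t+1}^{2t}d_s\le t^{2/3}(\Phi_t/c_0)^{1/3}=\mathcal O(t^{-2/(r-2)}).
\]
Summing this bound over $t,2t,4t,\dots$ proves (a).

For $r=1$, \eqref{loj} gives $\rho_t\le C\max\{\rho_t,\rho_{t-1},\rho_{t-2}\}^{3/2}$. Since $\rho_t\to0$, the term $\rho_t$ can be dropped from the maximum. Under the additional hypotheses, Lemma~\ref{lem:basic} lets us repeat the proof of \eqref{loj} with the triples $(x_t,F(x_t),C_0d_t^2)$. This gives $\rho_t\le C(\rho_t+\rho_{t-1})^2$ and completes the proof of (c).
\end{proof}

\begin{remark}
If every $\nabla^2F_j(x^*)$ is positive definite, then $x^*\notin Z_1$. Indeed, let $P\in\Sigma_1$ and $z:=\gamma'(0)$. The second condition in \eqref{flat} forces $\lambda_j'(0)\inner{\nabla P_j(0)}{z}=0$ for all $j$. Differentiating the first then gives $\sum_j\lambda_j(0)\inner{\nabla^2P_j(0)z}{z}=0$. This is impossible on the open set where all Hessians are positive definite. Thus Theorem~\ref{thm:local}(c) gives R-superlinear convergence in the strongly convex setting of \cite{GGM} also for the derivative-free variant, which the local analysis there does not cover.
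\end{remark}

\section{Sharpness of the rates}\label{sec:sharp}

We now show that no other genericity condition can give better bounds. By the \emph{exact M-CRM} we mean Algorithm~1 with exact derivatives and with $x^+$ a global minimizer of $M_{x_t,\sigma}$. Put $\varphi_t:=2^{-t}$ if $k=2$, and $\varphi_t:=t^{-2/(k-2)}$ if $k\ge3$.

\begin{theorem}\label{thm:sharp}
Let $m,n\ge2$, $\alpha>1$ and $\sigma_1>0$. There is a nonempty open set $\mathcal V$ of maps with coercive components that satisfy {\rm(A1)--(A3)} and have the following property. For each $F\in\mathcal V$, some run of the exact M-CRM converges to a point $x^*$ and satisfies, for some $c>0$,
\[
\|x_t-x^*\|\ge c\,\varphi_t,\qquad\omega(x_t)\ge c\,\varphi_t^{\,k}\qquad\forall t\ge1.
\]
This run needs $\Omega(\log\eps^{-1})$ iterations if $k=2$, and $\Omega(\eps^{-(1/2-1/k)})$ iterations if $k\ge3$, to reach an $\eps$-approximate Pareto critical point. If $k$ is odd, $x^*$ is locally Pareto optimal.
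\end{theorem}

Write $x=(u,v,w)\in\R^{k-1}\times\R\times\R^{n-k}$, and set $u_k:=-\sum_{i<k}u_i$ and $|u|:=\max_{j\le k}|u_j|$. Let $F^0$ be a smooth map whose components equal $\|x\|^2$ for $\|x\|\ge2$ and are given on the unit ball by
\[
F^0_j=u_j+v^{k+1}+\sum_{i=1}^{k-1}u_iv^i+\|w\|^2\quad(j\le k),\qquad F_j^0=v\quad(j>k).
\]
Indices $j>k$ occur only if $n=k$, and then $w$ is absent. The following lemma shows that the structure of $F^0$ survives perturbation.

\begin{lemma}\label{lem:normal}
There are a ball $U$ around the origin and a neighborhood $\mathcal V_0$ of $F^0$ such that each $F\in\mathcal V_0$ has local coordinates $(u,v,w)\in U$, centered at a point $x^*$, in which
\[
Y_j:=F_j-F_j(x^*)=f+u_j\quad(j\le k),\qquad\partial_vF_j\ge\tfrac12\quad(j>k).
\]
Here $\partial_v^if(0)=0$ for $0\le i\le k$, and on $U$
\[
\partial_v^{k+1}f\ge1,\qquad|\partial_{u_i}f|\le\frac1{2k^2},\qquad\partial_wf(u,v,0)=0,\qquad\partial^2_wf\succeq I.
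\]
The derivatives of order at most $k+2$ of $F$, of the chart and of its inverse are bounded there, uniformly over $\mathcal V_0$.
\end{lemma}

\begin{proof}
Let $F-F^0$ and its derivatives of order at most $k+5$ be uniformly small. Put $f:=\frac1k\sum_{j\le k}F_j$, and replace the coordinate $u_i$ by $F_i-f$ for $i<k$. By the implicit function theorem, the equation $\partial_wf=0$ defines a function $w=w(u,v)$, which we subtract from $w$.

For $F=F^0$, the $k$ equations $\partial_v^if(u,v,0)=0$, $1\le i\le k$, hold at the origin. Their Jacobian in $(u,v)$ is diagonal and nonsingular there. So they have a nearby solution for $F$ near $F^0$. Move the origin to that solution and subtract $f(0)$ from $f$. For $F=F^0$ the resulting chart is the identity, and the stated inequalities hold strictly on a small closed ball. They therefore persist for $F$ near $F^0$.
\end{proof}

We take $\mathcal V_0$ open and as in this proof. Its elements then have coercive components and satisfy (A1) and (A2) with common constants. Below, $c$ and $C$ do not depend on $F\in\mathcal V_0$ or on the numbers $\sigma$ and $f_0$. By Taylor's formula,
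\begin{equation}\label{expand}
f=\beta v^{k+1}+\zeta+\chi,\qquad c\le\beta\le C,\quad|\zeta|\le\frac{|u|}{2k},\quad c\|w\|^2\le\chi\le C\|w\|^2,
\end{equation}
for suitable functions $\beta,\zeta,\chi$ on $U$. Both $\max_ju_j$ and $-\min_ju_j$ are at least $|u|/k$. In particular,
\begin{equation}\label{maxY}
\max_{j\le k}Y_j\ge\beta v^{k+1}+\frac{|u|}{2k}+\chi .
\end{equation}
For odd $k$, this shows that $x^*$ is locally Pareto optimal. Now let $Y:=(Y_1,\dots,Y_k)$ and, for small $f_0>0$,
\[
\C:=\{x\in U:\ Y\ge0,\ \ 0<f\le f_0,\ \ v>0,\ \ \|w\|^2\le v^{k+1}\}.
\]
On $\C$ we have $|u|\le kf$, so $|\zeta|\le f/2$. Hence \eqref{expand} gives
\begin{equation}\label{onC}
cv^{k+1}\le f\le Cv^{k+1},\qquad|u|\le Cv^{k+1}\qquad\text{on }\C.
\end{equation}
At any point of $U$ where $v>0$ is small and $|u|\le Cv^{k+1}$, we have
\begin{equation}\label{slope}
\partial_vf(u,v,0)\ge cv^k,\qquad\partial_v^2f(u,v,0)\ge cv^{k-1},\qquad\omega\ge c\,(v^k+\|w\|).
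\end{equation}
The first two bounds follow from Taylor's formula. For the third, use the direction $(0,1,w/\|w\|)$, or $(0,1,0)$ if $w=0$. Along it, each $F_j$ with $j\le k$ has derivative at least $cv^k-C\|w\|^2+\|w\|$, and each $F_j$ with $j>k$ has derivative at least $1/2$. It suffices to take $U$ so small that $C\|w\|\le1/2$.

The next lemma, proved in Appendix~\ref{app:step}, describes one step from a point of $\C$.

\begin{lemma}\label{lem:step}
Let $\sigma$ be large enough, and then let $f_0$ be small enough. For $x\in\C$, the exact model $M_{x,\sigma}$ has a unique global minimizer $x^+$, which depends continuously on $x$. It lies in $U$ and, with $d:=\|x^+-x\|$,
\[
d>0,\qquad F(x^+)\le F(x)-\frac{\sigma d^3}{12}\one,\qquad v^+\ge\frac v2,\qquad\max_{j\le k}Y_j(x^+)>0.
\]
Moreover, $x^+\in\C$ whenever $Y(x^+)\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The exact method produces the same iterates for $(\tau F,\sigma_1)$ as for $(F,\sigma_1/\tau)$. It therefore suffices to treat $F\in\mathcal V_0$ with $\sigma:=\alpha\sigma_1$ large. We then let $\mathcal V$ consist of the maps in $\tau\mathcal V_0$ that satisfy (A3), for a small $\tau>0$. By Lemma~\ref{lem:step}, as long as the iterates stay in $\C$, the first trial passes the test \eqref{ls} and $\sigma_t=\sigma_1$, whatever $x_0$ is.

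We first find a run that never leaves $\C$. For $\mu$ in the unit simplex of $\R^k$, put $u_j:=f_0(k\mu_j-1)$ and $w:=0$. Since $|\zeta|\le f_0/2$, the equation $f(u,v,0)=f_0$ has a positive root, and all its positive roots satisfy $cf_0\le v^{k+1}\le Cf_0$. In this range $\partial_vf>0$ by \eqref{slope}, so the root is unique and continuous in $\mu$. We obtain a starting point $x_1(\mu)\in\C$ with $Y(x_1(\mu))=kf_0\mu$.

Suppose that each of these runs leaves $\C$, and let $x_T$ be its first iterate outside $\C$. Join $Y(x_1),\dots,Y(x_T)$ by a polygon. By Lemma~\ref{lem:step}, all coordinates decrease strictly along the polygon, and its endpoint has both a negative and a positive coordinate. So the polygon meets the boundary of $\R^k_+$ at exactly one point $E(\mu)$, and $E(\mu)\neq0$.

The map $E$ is continuous. Indeed, as $\mu'\to\mu$, the run from $x_1(\mu')$ leaves $\C$ no later than at time $T$, and its iterates up to its exit approach those of the run from $x_1(\mu)$. Every limit point of $E(\mu')$ thus lies on the polygon of $\mu$ and on the boundary of $\R^k_+$, and so equals $E(\mu)$. If $\mu$ has a zero coordinate, then $E(\mu)=kf_0\mu$. Hence $E/\|E\|_1$ is a retraction of the simplex onto its relative boundary, which contradicts Brouwer's theorem.

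Now consider a run that stays in $\C$. Then $\sum_td_t^3<\infty$, so $\omega(x_t)\to0$ by \eqref{basic}. By \eqref{slope} and \eqref{onC}, $v_t\to0$ and $x_t\to x^*$. Since $\|x_t-x^*\|\ge cv_t$ and $\omega(x_t)\ge cv_t^k$, it remains to bound $v_t/\varphi_t$ from below. For $k=2$ this follows from $v_{t+1}\ge v_t/2$. Let $k\ge3$. For large $t$, let $s<t$ be the last index with $v_s\ge2v_t$. Then $v_s\le2v_{s+1}<4v_t$. By H\"older's inequality, Lemma~\ref{lem:step} and \eqref{onC},
\[
v_t\le v_s-v_t\le C\sum_{i=s+1}^td_i\le Ct^{2/3}f(x_s)^{1/3}\le Ct^{2/3}v_t^{(k+1)/3}.
\]
Therefore $v_t\ge ct^{-2/(k-2)}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The exponent in the worst-case bound $\mathcal O(\eps^{-3/2})$ for the M-CRM does not depend on the number of objectives. On generic problems the exponent does depend on it. The complexity from the worst starting point is of order $\log\eps^{-1}$ for $k=2$ and of order $\eps^{-(1/2-1/k)}$ for $k\ge3$. Inexact and derivative-free implementations satisfy the same upper bounds, and the exact method does no better.

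The analysis has three limitations. The constant in Theorem~\ref{thm:complexity} comes from a compactness argument and is not explicit. Theorem~\ref{thm:sharp} shows that slow starting points exist, but does not measure how many there are. Finally, that theorem uses the safeguard $\sigma_t\ge\sigma_1$ of Algorithm~1, so it is not a lower bound for all second-order methods.

\appendix

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

We use the following theorem \cite[Section~3]{AGS}. Let a real closed field carry a nontrivial convex valuation $\val$ with value group $\Gamma$, and let $S$ be a semialgebraic subset of its positive orthant of dimension $d$. Then $\val(S)\subset\Gamma^d$ is a finite union of \emph{basic semilinear sets}. Each of these is defined by finitely many linear equations and strict linear inequalities, with integer coefficients and with constant terms in $\Gamma$.

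Suppose that, for every $N$, some family satisfying \eqref{chain} violates (a) or violates (b). We will extract a curve of nearly critical points and use it to perturb a Taylor polynomial of $F$ into $\Sigma_r$.

\medskip\noindent\emph{Step 1: separation of scales.}
A violation consists of finitely many strict inequalities. We may therefore increase the $\delta_i$ slightly, and then move the $x_i$ and $y_i$ slightly, to achieve the following. The $\delta_i$ are positive, the $x_i$ are distinct and within $1/N$ of $K$, and each coordinate of $y_i$ decreases strictly with $i$. Moreover, there are $\lambda_i\in\Lambda$ with positive entries such that $\|\sum_j\lambda_{i,j}\nabla F_j(x_i)\|\le\delta_i^r$.

Given $q$, every sufficiently large finite set $X$ in a fixed Euclidean space contains points $z,z_1,\dots,z_q$ with $0<\|z_{i+1}-z\|\le\|z_i-z\|/q$. Indeed, the pigeonhole principle gives sets $X=X_0\supset\dots\supset X_q$ of at least two points with $\diam X_i\le\diam X_{i-1}/(2q)$. Take $z\in X_q$, and take $z_i\in X_{i-1}$ with $\|z_i-z\|\ge\frac12\diam X_{i-1}$.

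Fix $q\ge2$, and let $N\ge q$ be very large. First keep a large set of indices whose points $x_i$ are within $1/q$ of one another. Then apply the preceding fact successively to the $x_i$ and to each coordinate of the $y_i$, each time discarding the index of the center. This produces centers $z$ and $\bar y_j$. Finally, keep $q$ indices on which the signs $\varsigma_j$ of $y_{i,j}-\bar y_j$ are constant, and renumber them $1,\dots,q$ in their original order. Put $\rho_i:=\|x_i-z\|\in(0,1/q]$ and $p_{i,j}:=|y_{i,j}-\bar y_j|>0$. Then
\begin{equation}\label{lacunary}
\max\{\rho_i/\rho_l,\ \rho_l/\rho_i\}\ge q,\qquad(p_{i,j}/p_{l,j})^{\varsigma_j}\ge q\qquad(i<l,\ j\in\J).
\end{equation}
The centers belong to the original family. Hence either kind of violation gives $(q\delta_i)^{r+1}\le\rho_i^{r+1}+p_{i,j}$ for all $i$ and $j$.

Let $P$ be the Taylor polynomial of $F$ at $z$ of degree $r+1$. At $x_i$, its errors in the value and in the gradient are $O(\rho_i^{r+2})$ and $O(\rho_i^{r+1})$. We absorb them by replacing $\delta_i$ with $\delta_i+C\rho_i^{(r+2)/(r+1)}$. For $x\in\R^n$ and $\xi=(\rho,\delta,p,\lambda)\in\R^{2m+2}_{++}$, write
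\[
G:=\sum_{j\in\J}\lambda_j\nabla P_j(x),\qquad E_j:=P_j(x)-\bar y_j-\varsigma_jp_j.
\]
Then, for some $\kappa=O(1/q)$, our $q$ points $(x_i,\xi_i)$ lie in the set $S_q$ defined by
\begin{equation}\label{Sq}
\|x-z\|=\rho\le\frac1q,\quad\ \lambda\in\Lambda,\quad\ \|G\|\le\delta^r,\quad\ |E_j|\le\delta^{r+1}\le\kappa(\rho^{r+1}+p_j)\quad\forall j\in\J.
\end{equation}
All the sets $S_q$ belong to a single semialgebraic family.

\medskip\noindent\emph{Step 2: a curve with monomial growth.}
Fix a nonprincipal ultrafilter on the integers $q$. From now on, statements hold for almost all $q$, and limits and the symbols $O$ and $o$ are taken along the ultrafilter. Thus a quantity with finitely many possible values is constant, and a positive quantity that is not $o(1)$ is bounded away from zero. The centers $z$ converge to a point $x^*\in K$.

Let ${}^*\R$ be the corresponding ultrapower of $\R$. It is a real closed field with a nontrivial convex valuation, for which $\val a>\val b$ means that $|a/b|$ exceeds every real number. The sets $S_q$ define a semialgebraic set $S$ over ${}^*\R$, which contains a point $(x_i,\xi_i)$ for every integer $i\ge1$. Apply the theorem quoted above to the projection of $S$ on $\xi$. There are $i<l$ such that $\val\xi_i$ and $\val\xi_l$ lie in the same basic semilinear set $\Pi$.

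The difference $\val\xi_i-\val\xi_l$ solves the homogeneous versions of the equations of $\Pi$. By \eqref{lacunary}, its $\rho$-coordinate is nonzero and its $p_j$-coordinate has sign $\varsigma_j$. By Motzkin's theorem of the alternative over $\mathbb Q$, some integer vector $\nu$ has these same properties. Put $\bar\xi=(\bar\rho,\bar\delta,\bar p,\bar\lambda):=\xi_i$. The inequalities of $\Pi$ are strict, so there is $\tau>0$ in $\Gamma$ with $\val\bar\xi+s\nu\in\Pi$ for $0\le s\le\tau$. Choose $T>0$ with $\val T=\tau$, so that $T$ is infinite.

For every positive infinite $B$, the following now holds. For each $t\in[1,T]$ there is $(x,\xi)\in S$ with
\begin{equation}\label{mono}
B^{-1}t^{\nu_a}\le\xi_a/\bar\xi_a\le Bt^{\nu_a}\qquad\text{for every coordinate } a.
\end{equation}
The set of $B\ge1$ with this property is a semialgebraic half-line. Its endpoint is finite, since otherwise half of the endpoint would also belong to it. So the property holds for a real $B\ge1$. By \L o\'s's theorem it holds for the sets $S_q$, on intervals $[1,T_q]$ with $T_q\to\infty$. Semialgebraic choice gives curves $t\mapsto(x(t),\xi(t))\in S_q$ that satisfy \eqref{mono} and belong to a single semialgebraic family.

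\medskip\noindent\emph{Step 3: a point with controlled derivatives.}
Let $h$ range over the scalar components of
\[
\frac{x-z}{\bar\rho},\qquad\frac{\xi_a}{\bar\xi_a},\qquad\frac G{\bar\delta^{\,r}},\qquad\frac{E_j}{\bar\delta^{\,r+1}},
\]
regarded as functions of $t$. By \eqref{Sq} and \eqref{mono}, they are bounded on any fixed interval $[1,T_0]$, uniformly in $q$. For $A>0$, consider the inequalities
\begin{equation}\label{deriv}
|h^{(i)}|\le A\quad(1\le i\le r+1),\qquad\nu_a\,\xi_a'/\bar\xi_a\ge1/A\quad\text{if }\nu_a\ne0.
\end{equation}
Apart from finitely many points, $[1,T_0]$ splits into at most $N_0$ open intervals on which all $h$ are $C^{r+1}$ and each inequality in \eqref{deriv} is either always true or always false. By cell decomposition, $N_0$ does not depend on $q$, $T_0$ or $A$.

Take $T_0:=(3B^2)^{N_0}$. Then one of the intervals contains a segment $[t_*,2B^2t_*]$, whose length is at least one. By taking divided differences, we see that each $|h^{(i)}|$ is bounded, independently of $q$ and $A$, somewhere on this segment. By \eqref{mono}, $\xi_a$ at least doubles across the segment if $\nu_a>0$, and is at least halved if $\nu_a<0$. So, for a large fixed $A$, each inequality in \eqref{deriv} holds somewhere on the segment. Hence all of them hold at $t_*$.

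Differentiating the definition of $E_j$ at $t_*$ gives
\[
\sum_{j\in\J}\lambda_j\varsigma_jp_j'=\inner{G}{x'}-\sum_{j\in\J}\lambda_jE_j'=O(\bar\delta^{\,r}\bar\rho+\bar\delta^{\,r+1}).
\]
By the choice of $\nu$, the $j$th term on the left is at least $c\bar\lambda_j\bar p_j$. So each $\bar\lambda_j\bar p_j$ obeys the same bound. Relabel the objectives so that $\bar\lambda_1\ge1/m$. The last inequality in \eqref{Sq}, with $j=1$, gives
\[
\bar\delta^{\,r+1}=o(\bar\rho^{\,r+1}+\bar\delta^{\,r}\bar\rho+\bar\delta^{\,r+1}),
\]
and hence $\bar\delta=o(\bar\rho)$. With $\eta:=\bar\delta^{\,r}$, we have shown that
\begin{equation}\label{small}
\eta=o(\bar\rho^{\,r}),\qquad\bar\lambda_j(\bar p_j+\bar\delta^{\,r+1})=O(\eta\bar\rho)\quad\forall j\in\J.
\end{equation}

\medskip\noindent\emph{Step 4: perturbation into $\Sigma_r$.}
Move the origin to $x(t_*)$ and subtract $P(0)$ from $P$. Now $P\in\Pol_r$, and $P\to J_rF(x^*)$ because the new origin is within $1/q$ of $z$. We have $\|x'(t_*)\|\ge|\rho'(t_*)|\ge c\bar\rho$. So some coordinate of $x$, say the first, has derivative of size at least $c\bar\rho$ at $t_*$. Use $s:=x^1(t)$ as the parameter near $t_*$. By \eqref{deriv}, the derivatives of $t$ with respect to $s/\bar\rho$ of order at most $r+1$ are $O(1)$ at $s=0$.

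Let $\gamma$, $\mu_j$, $V_j$ and $H$ be the Taylor polynomials in $s$, of degree $r+1$, of $x$, $\lambda_j/\lambda_1$, $P_j(x)$ and $G/\lambda_1$. For a polynomial $h$, write $h\prec b$ if its coefficient of $s^i$ is $O(b\bar\rho^{-i})$ for every $i$. Such bounds multiply under products, and they are divided by $\bar\rho$ under differentiation. By \eqref{deriv} and \eqref{small},
\[
\gamma\prec\bar\rho,\qquad\mu_j\prec\bar\lambda_j,\qquad V_j\prec\eta\bar\rho/\bar\lambda_j,\qquad H\prec\eta.
\]
Also $\gamma(0)=0$, $\gamma^1(s)=s$, $\mu_1=1$ and $V_j(0)=0$.

For $j\ge2$, let $a_j$ be the number of $i\in\{0,\dots,r\}$ with $\bar\lambda_j=o(\bar\rho^{\,i})$, and put $b_j:=r+1-a_j$. Let $\psi_j$ collect the terms of $\mu_j$ of degree less than $a_j$, and let $\phi_j$ collect the terms of $V_j$ of degree at most $b_j$. The coefficients of $\psi_j$ are $o(1)$ by the definition of $a_j$. If $a_j=r+1$, then $\phi_j=0$. Otherwise $\bar\lambda_j\ge c\bar\rho^{\,a_j}$, so the coefficient of $s^i$ in $\phi_j$ is $o(\bar\rho^{\,b_j-i})=o(1)$. Define
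\[
\tilde P_j(x):=P_j(x)-\phi_j(x^1),\quad\tilde\mu_j:=\mu_j-\psi_j\quad(j\ge2),\qquad\hat P_1(x):=P_1(x)+\sum_{j\ge2}\psi_j(x^1)\tilde P_j(x).
\]
For fixed $q$ and $s\to0$, we have $\tilde\mu_j=O(s^{a_j})$, $\tilde\mu_j(0)\ge0$ and $\tilde P_j\circ\gamma=O(s^{b_j+1})$. Furthermore,
\[
\nabla\hat P_1(\gamma)+\sum_{j\ge2}\tilde\mu_j\nabla\tilde P_j(\gamma)=\hat H+O(s^{r+1}),\qquad
\hat H:=H+\sum_{j\ge2}\big[\psi_j'(V_j-\phi_j)-\mu_j\phi_j'\big]e_1.
\]
The bounds above give $\hat H\prec\eta$. So the terms of degree $i\le r+1$ of the polynomial $Q_{\hat H}$ in \eqref{interp} have coefficients $O(\eta\bar\rho^{\,1-i})=o(1)$.

Let $\tilde P_1$ be the truncation of $\hat P_1-Q_{\hat H}$ at degree $r+1$, and let $\tilde\mu_1:=1$. Then $(\tilde P,\gamma,\tilde\mu)$ satisfies \eqref{ab} and the first condition in \eqref{flat}, so $\tilde P\in\Sigma_r$. Since $\tilde P-P\to0$, we obtain $J_rF(x^*)\in\overline{\Sigma_r}$. This contradicts $K\cap Z_r=\emptyset$.\qed

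\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let $\sigma\ge2L$, and let $x^+$ be any global minimizer of the coercive function $M_{x,\sigma}$. From $M_{x,\sigma}(x^+)\le0$ and (A1) we get $F(x^+)\le F(x)-\sigma d^3\one/12$. By (A2), $d\le C\sigma^{-1/3}$. Hence $d\le1$ and $x^+\in U$ when $\sigma$ is large and $f_0$ is small. Applying \eqref{maxY} at $x^+$ and \eqref{onC} at $x$, we find
\[
\frac{|u^+|}{2k}+\frac{\sigma d^3}{12}\le\max_{j\le k}Y_j(x)+C|v^+|^{k+1}\le Cv^{k+1}+Cd^3.
\]
For large $\sigma$, it follows that
\begin{equation}\label{stepsize}
|u^+|+\sigma d^3\le Cv^{k+1},\qquad|v^+-v|\le Cd\le C\sigma^{-1/3}v\le v/2.
\end{equation}
In particular, $\max_jY_j(x^+)>0$ by \eqref{maxY}, and \eqref{slope} applies at $x^+$.

By optimality, there is $\lambda\in\Lambda$, supported on the indices that attain the maximum in $M_{x,\sigma}(x^+)$, such that $\sum_j\lambda_j\nabla M^j_{x,\sigma}(x^+)=0$. Therefore
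\begin{equation}\label{kkt}
c\,(v^k+\|w^+\|)\le\omega(x^+)\le\Big\|\sum_{j\in\J}\lambda_j\nabla F_j(x^+)\Big\|\le\sigma d^2.
\end{equation}
So $d>0$. For small $f_0$, \eqref{stepsize} and \eqref{kkt} also give
\[
\|w^+\|^2\le C\sigma^2d^4\le C\sigma d\,v^{k+1}\le(v^+)^{k+1}.
\]
If $Y(x^+)\ge0$, then $0<f(x^+)<f_0$, and so $x^+\in\C$.

It remains to prove uniqueness. Continuity then follows, because the minimizers are bounded and their graph is closed. We work in the coordinates of Lemma~\ref{lem:normal}. By \eqref{stepsize}, $\sigma d^2$ is as small as we wish when $f_0$ is small.

If $m>k$, the $v$-component of the vector in \eqref{kkt}, together with $\partial_vf(x^+)>0$, gives $\lambda_j\le C\sigma d^2$ for $j>k$. In all cases, the $u_i$-components then give
\[
|\lambda_i-\lambda_k|\le\frac1{2k^2}+C\sigma d^2\qquad(i<k).
\]
Thus $\lambda_1,\dots,\lambda_k$ are positive. So the first $k$ models all attain the maximum at every global minimizer.

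Write $M^j_{x,\sigma}=F_j-F_j(x)+R_j+\sigma\Theta$, where $R_j$ is the error of the quadratic Taylor model and $\sigma\Theta$ is the cubic term. At a small distance $\varrho$ from $x$, the chain rule gives
\[
\|\nabla R_j\|\le C\varrho^2,\qquad\|\nabla^2R_j\|\le C\varrho,\qquad\nabla^2\Theta\succeq c\varrho I.
\]
Let $x'$ and $x''$ be global minimizers, let $d$ now be the larger of their distances from $x$, and put $z:=x''-x'$. For $i<k$, the function $M^i_{x,\sigma}-M^k_{x,\sigma}$ vanishes at both points and differs from $u_i-u_k+R_i-R_k$ by a constant. Hence the $u$-part of $z$ has norm at most $Cd^2\|z\|$.

At $x\in\C$ we have
\[
\partial_v^2f\ge cv^{k-1}-C\|w\|^2,\qquad\|\partial_v\partial_wf\|\le C\|w\|,\qquad\partial_w^2f\succeq I,\qquad\|w\|^2\le v^{k+1}.
\]
So the $(v,w)$-block of $\nabla^2f(x)$ is positive semidefinite, and $\inner{\nabla^2f(x)z}{z}\ge-Cd^2\|z\|^2$.

Let $\lambda$ be a multiplier at $x'$, and put $\mathcal L:=\sum_j\lambda_jM^j_{x,\sigma}$ and $x_\tau:=x'+\tau z$. For large $\sigma$, the preceding estimates and the Lipschitz continuity of $\nabla^2f$ give
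\[
\inner{\nabla^2\mathcal L(x_\tau)z}{z}\ge\sigma\big(c\|x_\tau-x\|-Cd^2\big)\|z\|^2,\qquad0\le\tau\le1.
\]
By the equivalence of norms on the space of affine paths, $\int_0^1(1-\tau)\|x_\tau-x\|\,d\tau\ge cd$. Since $\nabla\mathcal L(x')=0$ and $\mathcal L(x'')\le M_{x,\sigma}(x'')=\mathcal L(x')$, Taylor's formula yields
\[
0\ge\mathcal L(x'')-\mathcal L(x')\ge\sigma\,(cd-Cd^2)\|z\|^2.
\]
As $d$ is positive and small, $z=0$.\qed

\end{document}
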